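\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of flocking for the long-range Cucker-Smale model with bounded time delay and persistent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Continelli on the all-to-all Cucker-Smale model with a bounded time-dependent delay and communication failures. Suppose that the communication weight is persistently exciting and that the influence function is positive, bounded and continuous, with a nonintegrable running minimum. Then every solution flocks exponentially fast, at a rate that depends on the size of the initial data but not on the number of agents. The proof rests on one differential inequality, which yields both the maximum principle and a contraction of the velocities towards their mean at an earlier time. A telescoping sum then bounds the relative positions. The same argument covers bounded distributed delays, as well as pair-dependent delays and weights that satisfy the assumptions with common constants.
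\end{abstract}

\noindent\textbf{Keywords:} Cucker-Smale model; time delay; persistent excitation; Doeblin's argument.

\section{Introduction}

Alignment models describe how a group reaches a common state when each member keeps adjusting to the others. Two standard examples are the opinion dynamics of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS}. In the second one the agents align their velocities through an influence function $\psi$ of their distance, so one has to show that the velocities align before the group spreads too far. Ha and Liu \cite{HaLiu} did this by balancing the velocity fluctuation against a primitive of $\psi$.

When information arrives with a delay, the mean velocity is no longer conserved and the velocity diameter need not decrease. Early results such as \cite{CH,PT} restrict the size of the delay. Delays of any size were treated by Somarakis and Baras \cite{SB} with nonnegative matrices, and by Haskovec for normalized weights \cite{H1} and for the first-order model \cite{H2}. For the Cucker-Smale model with constant delay and nonincreasing, nonintegrable $\psi$, Rodriguez Cartabia \cite{RC} obtained exponential flocking at a rate independent of the number $N$ of agents. His method was carried over to variable delays in \cite{C23,CP23}.

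A second difficulty arises when communication is switched off from time to time. The usual hypothesis is then persistent excitation: every time interval of a given length contains a given amount of communication. See \cite{BF,ABR} for models without delay. With delay, Cicolani, Continelli and Pignotti studied strongly connected digraphs \cite{CCP25} and, more recently, rooted digraphs with decaying excitation \cite{CCP26}. Their contraction constants deteriorate as $N$ grows.

For all-to-all interaction, with one bounded delay and one persistently exciting weight shared by all pairs, Continelli \cite{C25} proved exponential flocking at a rate independent of $N$, provided that $\psi$ is positive, bounded and continuous and that $r\mapsto\min_{[0,r]}\psi$ is not integrable. Her proof starts from five preliminary lemmas. It then follows a pair of agents realizing the velocity diameter, with two cases according to whether their projected relative velocity changes sign. This gives a three-step recursion for the diameters, which is fed into a piecewise continuous Lyapunov functional containing the running maximum of the position diameter.

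Here we give a simpler proof of that theorem. In a fixed direction, consider the gap between each agent's velocity and the largest velocity seen during a delay window. After multiplication by an exponential, every gap is nondecreasing (Lemma \ref{gap}). A delayed gap can therefore be replaced by its value at the starting time, and the delay drops out of the estimate. One integration shows that every gap later exceeds a fixed fraction of the \emph{average} starting gap. Adding the estimates for two opposite directions cancels the average and contracts the diameter (Proposition \ref{contraction}). No extremal pair is followed in time, no sign cases occur, and no diameter is differentiated. The Lyapunov functional is replaced by the single line \eqref{telescope}.

The ingredients have precedents. Contraction through a common lower bound is Doeblin's argument for Markov chains (see \cite[Chapter 2]{Stroock}), and related tools are applied to delayed networks in \cite{SB}. Projections, the maximum principle and diameters over delay windows are used in \cite{H2,RC,C23,C25}, and Lemma \ref{positions} is a variant of a distance estimate in \cite{C25}. The closest antecedent of our contraction estimate is \cite[Proposition 3.6]{CCP26}. There every gap is bounded below by a multiple of the gap of one root agent, at the cost of a factor $1/(N-1)$ per edge; for the complete graph, the time windows are the ones used here. We let all the agents act as roots in the same inequality, so that their contributions add up and the loss in $N$ disappears. Finally, the telescoping sum is a discrete form of the argument of Ha and Liu \cite{HaLiu}.

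Section \ref{formulation} contains the model and the statement, and Section \ref{main} the complete proof, which uses no result from the works above. It also allows pair-dependent delays and weights obeying common bounds (Remark \ref{pairs}). Section \ref{distributed} treats the distributed delay model of \cite{C25}.

\section{Problem formulation}\label{formulation}

Let $N\ge2$, and let $x_i(t),v_i(t)\in\R^d$ be the position and the velocity of agent $i\in\{1,\dots,N\}$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\N_0=\{0,1,2,\dots\}$. The model is\footnote{In the preprint \cite{C25}, the displayed velocity equation has $x_j(t-\tau(t))-x_i(t)$ as its last factor. This is a misprint: the computations there concern \eqref{model}.}
\begin{equation}\label{model}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}a_{ij}(t)\big(v_j(t-\tau(t))-v_i(t)\big),\qquad t>0,
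\end{equation}
with
\begin{equation}\label{rates}
a_{ij}(t):=\frac{\alpha(t)}{N-1}\,\psi\big(|x_i(t)-x_j(t-\tau(t))|\big).
\end{equation}
The delay $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous, where $\bar\tau>0$ is arbitrary. The influence function $\psi$ is positive, bounded and continuous, and we set
\[
K:=\|\psi\|_\infty,\qquad \Psi(r):=\min_{0\le\sigma\le r}\psi(\sigma).
\]
Thus $\Psi$ is nonincreasing and $0<\Psi\le K$. Failures are described by a measurable weight $\alpha:[0,\infty)\to[0,1]$, subject to the persistent excitation condition
\begin{itemize}
\item[\bf(PE)] for some $T\ge\bar\tau$ and $\tilde\alpha>0$, one has $\displaystyle\int_t^{t+T}\alpha(s)\,ds\ge\tilde\alpha$ for all $t\ge0$.
\end{itemize}
The normalization $T\ge\bar\tau$ is that of \cite{C25}, and can always be achieved by enlarging $T$.

The initial data are arbitrary continuous functions $x_i,v_i$ on $[-\bar\tau,0]$; the relation $\dot x_i=v_i$ is not imposed there. A solution is a continuous extension of these functions to $[-\bar\tau,\infty)$ that is locally absolutely continuous on $[0,\infty)$ and satisfies \eqref{model} almost everywhere. We measure the initial data by
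\[
X_0:=\max|x_i(r)-x_j(s)|,\qquad D_0:=\max|v_i(r)-v_j(s)|,\qquad V_0:=\max|v_i(s)|,
\]
where the maxima run over all $i,j$ and all $r,s\in[-\bar\tau,0]$. The position and velocity diameters are
\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
\]

\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

The following is the main theorem of \cite{C25}, with the time shift $3T$ slightly improved.

\begin{thm}\label{flocking}
Let $\tau$, $\psi$ and $\alpha$ be as above. Assume {\bf(PE)} and
\begin{equation}\label{tail}
\int_0^\infty\Psi(r)\,dr=\infty.
\end{equation}
Then, for every solution of \eqref{model}, there are $d^*>0$ and $\mu>0$ such that
\begin{equation}\label{posbound}
\sup_{t\ge-\bar\tau}d_X(t)\le d^*
\end{equation}
and
\begin{equation}\label{decay}
d_V(t)\le D_0\,e^{-\mu(t-T-\bar\tau)}\le D_0\,e^{-\mu(t-3T)}\qquad\text{for all }t\ge0.
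\end{equation}
The constants $d^*$ and $\mu$ depend only on $\psi,\bar\tau,T,\tilde\alpha$ and on upper bounds for $X_0$ and $V_0$. In particular, they are independent of $N$.
\end{thm}

\begin{oss}
Explicit constants are given in \eqref{constants}. The rate obtained in \cite{C25} also depends on the size of the initial data, and independence of $N$ has the same meaning there.
\end{oss}

\section{The model with pointwise time delay and communication failures}\label{main}

Throughout this section we fix a solution of \eqref{model} under the hypotheses of Theorem \ref{flocking}.

\subsection{Preliminary lemmas}

For $S\ge0$ and $\xi\in\R^d$, let
\[
M_S(\xi):=\max_j\ \max_{s\in[S-\bar\tau,S]}\langle v_j(s),\xi\rangle .
\]
The first lemma is the only place where the velocity equation is used.

\begin{lem}\label{gap}
Let $S\ge0$, $\xi\in\R^d$ and $M=M_S(\xi)$. The functions
\begin{equation}\label{y}
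y_i(t):=e^{K(t-S)}\big(M-\langle v_i(t),\xi\rangle\big)
\end{equation}
are nonnegative on $[S-\bar\tau,\infty)$ and nondecreasing on $[S,\infty)$, and
\begin{equation}\label{key}
\dot y_i(t)\ge\sum_{j\ne i}a_{ij}(t)\min_{[t-\bar\tau,t]}y_j\qquad\text{for a.e. }t>S.
\end{equation}
\end{lem}

\begin{proof}
Fix $S'>S$. At first, define $y_i$ by \eqref{y} with $M$ equal to the maximum of all the $\langle v_j,\xi\rangle$ over the longer interval $[S-\bar\tau,S']$. Then every $y_i$ is nonnegative on that interval. By \eqref{model},
\begin{equation}\label{identity}
\dot y_i(t)=\Big(K-\sum_{j\ne i}a_{ij}(t)\Big)y_i(t)+\sum_{j\ne i}a_{ij}(t)\,e^{K\tau(t)}\,y_j(t-\tau(t)).
\end{equation}
Since $a_{ij}\ge0$ and $\sum_{j\ne i}a_{ij}\le K$, inequality \eqref{key} holds a.e. on $(S,S')$, and every $y_i$ is nondecreasing on $[S,S']$.

By the choice of $M$, some $y_i$ vanishes at a point of $[S-\bar\tau,S']$. If this point lies to the right of $S$, monotonicity gives $y_i(S)=0$ as well. Hence $M$ is attained in $[S-\bar\tau,S]$, that is, $M=M_S(\xi)$. As $S'$ is arbitrary, the lemma follows.
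\end{proof}

\begin{defn}
Put $L:=T+2\bar\tau$. For $n\in\N_0$, let $I_n:=[nL-\bar\tau,nL]$ and
\[
D_n:=\max_{i,j}\ \max_{s,t\in I_n}|v_i(s)-v_j(t)|,\qquad
R_n:=X_0+\bar\tau V_0+L\sum_{k=0}^nD_k .
\]
\end{defn}

For $n=0$ this agrees with the earlier definition of $D_0$. For every unit vector $\xi$, the definitions give $M_0(\xi)\le V_0$ and
\begin{equation}\label{width}
M_{nL}(\xi)+M_{nL}(-\xi)\le D_n.
\end{equation}
By Lemma \ref{gap}, $\langle v_i(t),\xi\rangle\le M_S(\xi)$ for all $\xi$ and all $t\ge S-\bar\tau$. Therefore
\begin{equation}\label{maxprinciple}
|v_i(t)|\le V_0\quad\text{for }t\ge-\bar\tau,\qquad\qquad d_V(t)\le D_n\quad\text{for }t\ge nL-\bar\tau.
\end{equation}

\begin{lem}\label{positions}
If $n\in\N_0$, $0\le t\le(n+1)L$ and $t-\bar\tau\le s\le t$, then $|x_i(t)-x_j(s)|\le R_n$ for all $i,j$.
\end{lem}

\begin{proof}
We have
\[
x_i(t)-x_j(s)=\big(x_i(0)-x_j(\min\{s,0\})\big)+\int_{\max\{s,0\}}^tv_j(r)\,dr+\int_0^t\big(v_i(r)-v_j(r)\big)\,dr.
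\]
By \eqref{maxprinciple}, the three terms have norms at most $X_0$, $\bar\tau V_0$ and $L\sum_{k=0}^nD_k$, respectively.
\end{proof}

\subsection{Flocking estimate}

Set
\[
c:=e^{-KL}\min\{\tilde\alpha,1/K\},
\]
so that $0<c\Psi<1$.

\begin{prop}\label{contraction}
For every $n\in\N_0$,
\begin{equation}\label{step}
D_{n+1}\le\big(1-c\Psi(R_n)\big)D_n .
\end{equation}
\end{prop}

\begin{proof}
Write $S=nL$, $\theta=c\Psi(R_n)$ and $J=[S+\bar\tau,S+\bar\tau+T]$. The interval $J$ ends where $I_{n+1}$ begins. By Lemma \ref{positions} and {\bf(PE)},
\begin{equation}\label{mass}
\int_Ja_{ij}(s)\,ds\ge\frac{\tilde\alpha\Psi(R_n)}{N-1}\qquad\text{for all }i\ne j.
\end{equation}
Let $\xi$ be a unit vector and let $y_i$ be as in Lemma \ref{gap}. For $s\in J$ we have $s-\bar\tau\ge S$, so $\min_{[s-\bar\tau,s]}y_j\ge y_j(S)$ by monotonicity. Let $t\in I_{n+1}$. Integrating \eqref{key} over $J$, and using $\dot y_i\ge0$ on the rest of $[S,t]$, we get
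\[
y_i(t)\ \ge\ y_i(S)+\frac{\tilde\alpha\Psi(R_n)}{N-1}\sum_{j\ne i}y_j(S)\ \ge\ \frac{e^{KL}\theta}{N}\sum_{j=1}^Ny_j(S).
\]
The second inequality holds because $y_j(S)\ge0$ and $e^{KL}\theta\le\min\{1,\tilde\alpha\Psi(R_n)\}$.

Let $\bar v:=\frac1N\sum_jv_j(S)$. The average of the $y_j(S)$ is $M_S(\xi)-\langle\bar v,\xi\rangle$. Since $t-S\le L$, we deduce from \eqref{y} that
\[
\langle v_i(t),\xi\rangle\le(1-\theta)M_S(\xi)+\theta\langle\bar v,\xi\rangle .
\]
Add to this the same inequality for an agent $j$, a time $t'\in I_{n+1}$ and the vector $-\xi$. The terms containing $\bar v$ cancel, and \eqref{width} gives
\[
\langle v_i(t)-v_j(t'),\xi\rangle\le(1-\theta)D_n .
\]
Maximizing over $\xi,i,j,t,t'$ proves \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flocking}]
By \eqref{tail}, we can choose $d^*>R_0$, and then $\mu>0$, so that
\begin{equation}\label{constants}
c\int_{R_0}^{d^*}\Psi(r)\,dr\ge LD_0,\qquad\mu=\frac{c\Psi(d^*)}{L}.
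\end{equation}
Since $R_0=X_0+\bar\tau V_0+LD_0$ and $D_0\le2V_0$, this choice can be made in terms of the quantities listed in the theorem.

We have $R_{n+1}-R_n=LD_{n+1}\le LD_n$, and $\Psi$ is nonincreasing. So \eqref{step} yields
\begin{equation}\label{telescope}
c\int_{R_n}^{R_{n+1}}\Psi(r)\,dr\le L\,c\Psi(R_n)D_n\le L(D_n-D_{n+1}).
\end{equation}
Summing, we find $c\int_{R_0}^{R_n}\Psi(r)\,dr\le LD_0$. As $\Psi>0$, it follows that $R_n\le d^*$ for all $n$. Now \eqref{posbound} follows from Lemma \ref{positions} with $s=t$, and from $d_X\le X_0$ on $[-\bar\tau,0]$.

Moreover, \eqref{step} gives $D_{n+1}\le(1-\mu L)D_n\le e^{-\mu L}D_n$. Given $t\ge0$, take $n\in\N_0$ with $nL\le t+\bar\tau<(n+1)L$. Then $nL>t-T-\bar\tau$, and by \eqref{maxprinciple}
\[
d_V(t)\le D_n\le D_0\,e^{-\mu nL}\le D_0\,e^{-\mu(t-T-\bar\tau)}.
\]
Since $T+\bar\tau\le3T$, this proves \eqref{decay}.
\end{proof}

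\begin{oss}\label{pairs}
Suppose that, in \eqref{model} and \eqref{rates}, each pair $i\ne j$ has its own continuous delay $\tau_{ij}:[0,\infty)\to[0,\bar\tau]$ and its own measurable weight $\alpha_{ij}:[0,\infty)\to[0,1]$, and that all these weights satisfy {\bf(PE)} with the same $T$ and $\tilde\alpha$. Then Theorem \ref{flocking} holds with the same constants. Indeed, \eqref{identity} holds with $\tau_{ij}$ in place of $\tau$, estimate \eqref{mass} concerns one pair at a time, and the delays and weights enter nowhere else. In particular, different links need never be active simultaneously.
\end{oss}

\section{The model with distributed time delay}\label{distributed}

We turn to the second model of \cite{C25}, in which each agent averages the information coming from an interval of past times. Let $\tau_1,\tau_2$ be continuous functions on $[0,\infty)$ with $0\le\tau_1(t)<\tau_2(t)\le\bar\tau$, and let $\beta:[0,\bar\tau]\to(0,\infty)$ be continuous. Put
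\[
h(t):=\int_{\tau_1(t)}^{\tau_2(t)}\beta(s)\,ds,\qquad
k_{ij}(t,s):=\frac{\alpha(t)}{N-1}\,\frac{\beta(t-s)}{h(t)}\,\psi\big(|x_i(t)-x_j(s)|\big).
\]
The system is
\begin{equation}\label{modeldist}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}\int_{t-\tau_2(t)}^{t-\tau_1(t)}k_{ij}(t,s)\big(v_j(s)-v_i(t)\big)\,ds,\qquad t>0,
\end{equation}
with initial data and solutions understood as in Section \ref{formulation}.

\begin{thm}
Let $\tau_1,\tau_2,\beta$ be as above, and let $\psi$ and $\alpha$ satisfy the hypotheses of Theorem \ref{flocking}. Then every solution of \eqref{modeldist} satisfies \eqref{posbound} and \eqref{decay}, with the constants $d^*$ and $\mu$ of \eqref{constants}.
\end{thm}

\begin{proof}
Now define $a_{ij}(t):=\int_{t-\tau_2(t)}^{t-\tau_1(t)}k_{ij}(t,s)\,ds$. The measure $\beta(t-s)\,ds/h(t)$ has mass one on the interval of integration, which is contained in $[t-\bar\tau,t]$. Hence $a_{ij}\ge0$ and $\sum_{j\ne i}a_{ij}\le K$. Identity \eqref{identity} becomes
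\[
\dot y_i(t)=\Big(K-\sum_{j\ne i}a_{ij}(t)\Big)y_i(t)+\sum_{j\ne i}\int_{t-\tau_2(t)}^{t-\tau_1(t)}k_{ij}(t,s)\,e^{K(t-s)}\,y_j(s)\,ds.
\]
This again implies \eqref{key} whenever the $y_j$ are nonnegative on $[t-\bar\tau,t]$, so Lemmas \ref{gap} and \ref{positions} hold with the same proofs. By Lemma \ref{positions},
\[
a_{ij}(t)\ge\frac{\alpha(t)\Psi(R_n)}{N-1}\qquad\text{for }0\le t\le(n+1)L,
\]
which gives \eqref{mass}. The proofs of Proposition \ref{contraction} and Theorem \ref{flocking} use the system only through the two lemmas and \eqref{mass}, so they apply unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABR} F. Ancona, M. Bentaibi and F. Rossi, Exponential convergence of multiagent systems with lack of connection, arXiv:2510.11334 (2025).

\bibitem{BF} B. Bonnet and \'E. Flayac, Consensus and flocking under communication failures for a class of Cucker-Smale systems, \emph{Systems Control Lett.} 152 (2021); arXiv:1904.01368.

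\bibitem{CH} Y.-P. Choi and J. Haskovec, Cucker-Smale model with normalized communication weights and time delay, \emph{Kinet. Relat. Models} 10 (2017), 1011--1033.

\bibitem{CCP25} C. Cicolani, E. Continelli and C. Pignotti, First and second-order Cucker-Smale models with non-universal interaction, time delay and communication failures, \emph{J. Dynam. Differential Equations} (2025), doi:10.1007/s10884-025-10452-4.

\bibitem{CCP26} C. Cicolani, E. Continelli and C. Pignotti, Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs, arXiv:2608.27263 (2026).

\bibitem{C23} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, \emph{Acta Appl. Math.} 188 (2023); arXiv:2206.11770.

\bibitem{C25} E. Continelli, A note on the Cucker-Smale model with time delay and communication failures, arXiv:2501.17743 (2025).

\bibitem{CP23} E. Continelli and C. Pignotti, Consensus for Hegselmann-Krause type models with time variable time delays, \emph{Math. Methods Appl. Sci.} (2023), doi:10.1002/mma.9599.

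\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{HaLiu} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.

\bibitem{H1} J. Haskovec, A simple proof of asymptotic consensus in the Hegselmann-Krause and Cucker-Smale models with normalization and delay, \emph{SIAM J. Appl. Dyn. Syst.} 20 (2021), 130--148.

\bibitem{H2} J. Haskovec, Direct proof of unconditional asymptotic consensus in the Hegselmann-Krause model with transmission-type delay, \emph{Bull. Lond. Math. Soc.} 53 (2021); arXiv:2010.14071.

\bibitem{HK} R. Hegselmann and U. Krause, Opinion dynamics and bounded confidence: models, analysis and simulation, \emph{J. Artif. Soc. Soc. Simul.} 5 (2002).

\bibitem{PT} C. Pignotti and E. Tr\'elat, Convergence to consensus of the general finite-dimensional Cucker-Smale model with time-varying delays, \emph{Commun. Math. Sci.} 16 (2018); arXiv:1707.05020.

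\bibitem{RC} M. Rodriguez Cartabia, Cucker-Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022); arXiv:2008.09530.

\bibitem{SB} C. Somarakis and J. S. Baras, Delay-independent convergence for linear consensus networks with applications to non-linear flocking systems, in \emph{Proceedings of the 12th IFAC Workshop on Time Delay Systems} (2015), 159--164.

\bibitem{Stroock} D. W. Stroock, \emph{An Introduction to Markov Processes}, Graduate Texts in Mathematics 230, Springer, 2005.

\end{thebibliography}

\end{document}
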